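# Dorokhov's law for the product of symmetries rotated by a unitary Brownian motion on a diffusive graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the product $A_t=RU_tSU_t^\star$ of Demni and Hamdi when the noise driving the unitary Brownian motion $U$ has an arbitrary variance profile, viewed as a weighted graph. Let $R=S$ be diagonal, put $F_j(t)=\mathbb E\operatorname{tr}A_t^j$, and assume Ohm's law in the form $(1-F_1(2t))/(1-F_1(t))\to2$. We prove that $(1-F_2)/(1-F_1)$ is asymptotically at least $4/3$. It tends to $4/3$ if and only if the voltage drops across edges are small on average, and if and only if the rescaled spectrum converges in probability to Dorokhov's bimodal law. We then consider two large reservoirs joined by a much smaller network with small voltage drops, where $S$ marks one reservoir and $R$ need not commute with $S$. There we derive an autonomous equation for the limiting moments. For traceless symmetries it is solved by an explicit free multiplicative semigroup, which replaces the free unitary Brownian motion.

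**Contents.** 1. Introduction. 2. Reminder: two projections, tensor powers and Ohm's law. 3. Exponential estimates for the determinant and its inverse. 4. A lower bound involving the second moment. 5. Proofs of the main results.

## 1. Introduction

The angles between a fixed subspace of $\mathbb C^N$ and a randomly rotated one describe transmission through a scatterer or a multimode fiber. When the rotation is a unitary Brownian motion $(U_t)_{t\ge0}$, they are given by the Hermitian Jacobi process. Demni and Hamdi [DH] encoded them in
$$A_t:=RU_tSU_t^\star ,$$
where $R,S$ are self-adjoint symmetries. They used tensor powers to derive an equation for the moments $F_j(t):=\mathbb E\operatorname{tr}A_t^j$ and to compare $A_t$ with $RSU_{2t}$. For traceless symmetries these two matrices have the same limiting spectrum [IU, Ham].

In that model all pairs of modes are coupled equally. A different picture is expected when waves have to diffuse across a medium. Dorokhov [Dor] predicted that the squared sines $T$ of the angles then have a density proportional to $1/(T\sqrt{1-T})$, and Nazarov [Naz] argued that the shape of the medium is irrelevant. Their setting is static disorder. We determine when this law governs $A_t$ in the Ohmic regime, for an arbitrary geometry, and we find what replaces $U_{2t}$.

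Let $I$ be a set of $N$ vertices with weights $w_{xy}=w_{yx}\ge0$. Let $X$ be a skew-Hermitian matrix whose entries on and above the diagonal are independent Brownian motions, isotropic complex ones off the diagonal, with $\mathbb E|X_t(x,y)|^2=w_{xy}t$. Define $U$ by the Stratonovich equation
$$dU_t=U_t\circ dX_t,\qquad U_0=1 .$$
The model of [DH] is $w_{xy}=1/N$. For $e=\{x,y\}$ write $|\nabla_ef|=|f(x)-f(y)|$, and set
$$Lf(x)=\sum_yw_{xy}(f(y)-f(x)),\qquad \mathcal E(f,g)=-\langle f,Lg\rangle,\qquad \mathcal E(f)=\sum_ew_e|\nabla_ef|^2 .$$

Fix $B\subset I$ with indicator $b$, and let $Q=\operatorname{diag}(b)$ and $S=2Q-1$. The *transmission eigenvalues* $T_k=T_k(t)$ are the nonzero eigenvalues of $(1-Q)U_tQU_t^\star(1-Q)$. When $R=S$, the eigenvalues of $A_t$ other than $1$ are $\exp(\pm2i\arcsin\sqrt{T_k})$, and
$$n(t):=\mathbb E\sum_kT_k=\frac N4\,(1-F_1(t)).$$

Limits are taken along an arbitrary sequence of data $(I,w,B,t)$ with $n(t)>0$. We say that *Ohm's law* holds if
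$$n(2t)/n(t)\longrightarrow2. \tag{1.1}$$
The function $h_s=e^{sL}b$ plays the role of a voltage. The mean square voltage drop is
$$\delta:=\frac{\sum_ew_e|\nabla_eh_t|^4}{\sum_ew_e|\nabla_eh_t|^2}\in[0,1].$$
Our first result needs no assumption on the graph beyond (1.1).

**Theorem 1.1.** *Let $R=S$ and assume (1.1). Then*
$$\frac{1-F_2(t)}{1-F_1(t)}\ \ge\ \frac43+\frac83\,\delta-o(1), \tag{1.2}$$
*and the following are equivalent:*

*(a) $\delta\to0$;*

*(b) $(1-F_2(t))/(1-F_1(t))\to4/3$;*

*(c) for every continuous $f$ on $[0,1]$,*
$$\frac1{n(t)}\sum_kT_kf(T_k)\longrightarrow\int_0^1\frac{f(T)\,dT}{2\sqrt{1-T}}\quad\text{in probability.}$$
*When they hold, the convergence in (c) also holds in $L^1$, and for every $j\ge1$,*
$$\frac{1-F_j(t)}{1-F_1(t)}\longrightarrow1+\frac13+\dots+\frac1{2j-1}. \tag{1.3}$$

Thus two conditions on the expected moments $F_1,F_2$ force the limiting spectrum of a typical sample. For comparison, the ratio in (1.3) tends to $j^2$ as $t\to0$ in the model of [DH]. Under (c), the channel capacity $\sum_k\log(1+\omega T_k)$, $\omega>0$, is equivalent in probability to $n(t)\varphi(\omega)$, where
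$$\varphi(\omega):=\int_0^1\frac{\log(1+\omega T)}{2T\sqrt{1-T}}\,dT=\operatorname{arcsinh}^2\sqrt\omega .$$
The last equality follows by differentiating in $\omega$. The integral is analytic on $(-1,\infty)$, and $\varphi(-\sin^2\theta)=-\theta^2$ for $0<\theta<\pi/2$.

Our second result concerns times at which a positive fraction of the spectrum has moved. Take a finite connected network with nodes $V\sqcup\{0,1\}$ and conductances $c$, loops being allowed. Let $u$ be harmonic on $V$ with $u(0)=0$, $u(1)=1$, and put
$$\mathcal C=\sum_ec_e|\nabla_eu|^2,\qquad \delta_0=\mathcal C^{-1}\sum_ec_e|\nabla_eu|^4 .$$
Replace each terminal $a\in\{0,1\}$ by a *reservoir* $I_a$ of $M_a$ vertices. Writing $\bar x$ for the node from which $x$ comes, and $M_v=1$ for $v\in V$, set
$$I=I_0\sqcup V\sqcup I_1,\qquad w_{xy}=\frac{c_{\bar x\bar y}}{M_{\bar x}M_{\bar y}},\qquad B=I_1. \tag{1.4}$$

The condition $\delta_0\to0$ holds for growing lattice boxes of any dimension with two opposite faces as terminals. It also holds for all networks with unit conductances whose resistance $1/\mathcal C$ diverges, since then $|\nabla_eu|\le\mathcal C$. Under this condition, Lemma 2.4 below gives (1.1) and (a) whenever $|V|\ll t\mathcal C\ll\min(M_0,M_1)$.

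**Theorem 1.2.** *In the model (1.4), assume $\delta_0\to0$, $|V|=o(N)$ and $M_1/N\to q\in(0,1)$. Let $R=1-2P$ be deterministic symmetries such that $\operatorname{tr}P\to p$ and each $\operatorname{tr}(PQ)^j$ converges. Fix $\tau\ge0$ and let $t=\tau q(1-q)N/\mathcal C$.*

*Then the formal series $\operatorname{tr}\log(1+\omega PU_tQU_t^\star)$ converges coefficientwise in probability. Its limit $\ell(\tau,\omega)$ is the unique solution, with the given initial value, of*
$$\partial_\tau\ell=q(1-q)\,\varphi\!\left(\Big(1-\frac yq\Big)\Big(1+\frac{p\omega-(1+\omega)y}{1-q}\Big)-1\right),\qquad y=\omega\,\partial_\omega\ell. \tag{1.5}$$
*If $p=q=1/2$ and $\mu_0$ is the limiting spectral measure of $RS$, then the spectral measure of $A_t$ converges weakly in probability to $\mu_0\boxtimes\nu_\tau$. Here $(\nu_\tau)$ is the free multiplicative semigroup on the circle with $\Sigma$-transform*
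$$\Sigma_{\nu_\tau}(x)=\exp\Big(\tau(1-x)\frac{\operatorname{artanh}\sqrt x}{\sqrt x}\Big). \tag{1.6}$$

Replacing $\varphi$ by the identity in (1.5) gives the equation of the free Jacobi process [CK, Ham]. Likewise, (1.6) replaces $\exp(\tau\frac{1+x}{1-x})$, the $\Sigma$-transform of the free unitary Brownian motion at time $2\tau$.

On a chain, $U$ drives the quantum symmetric simple exclusion process [BBJ], whose complete-graph version was identified with the Jacobi process in [BPS]. For a chain between reservoirs, the function $\varphi$ was obtained for typical noise by physical arguments in [CRD] and [ABJSW]. The first of these papers anticipates an extension to other geometries. For the classical exclusion process, $\varphi$ appears in [DDR], and its independence of the geometry was predicted in [ABDS] from macroscopic fluctuation theory.

We trap $\log\det$ between the averages of $\det$ and $\det^{-1}$. These are governed by the exclusion process and the Brownian energy process. McCulloch [McC] uses the same pair to derive self-averaging, by comparing the saddle points of their macroscopic actions. A general graph has no such continuum description, so we bound both Dirichlet forms directly along the current lines. The spin representations behind this are those of [TKL, GKRV], and the block averaging is in the spirit of [GPV].

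Section 2 collects the tools. Section 3 contains the two exponential estimates, and Section 4 leads to (1.2). Both theorems are proved in Section 5. Throughout, $\operatorname{tr}=\operatorname{Tr}/N$, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and we abbreviate $n=n(t)$ and $h=h_t$.

## 2. Reminder: two projections, tensor powers and Ohm's law

### 2.1. Two projections

Let $Q'=gQg^\star$ with $g$ unitary. Then $\mathbb C^I$ is the orthogonal sum of an invariant subspace on which $Q'=Q$ and of invariant planes on which
$$Q=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad Q'-Q=\begin{pmatrix}-T&\sqrt{T(1-T)}\\ \sqrt{T(1-T)}&T\end{pmatrix},\qquad 0<T\le1. \tag{2.1}$$
For $g=U_s$ these numbers $T$ are the $T_k(s)$. Put
$$\kappa(g)=\tfrac12\|gQg^\star-Q\|_2^2,\qquad \Delta_s(\omega)=\prod_k(1+\omega T_k(s)).$$
Thus $\kappa(U_s)=\sum_kT_k(s)$, while $\kappa(\sigma)=|\sigma B\setminus B|$ for a permutation $\sigma$.

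### 2.2. Exterior and symmetric powers

The law of $U_s$ is invariant under inversion and under conjugation by diagonal unitaries. The next lemma is standard; compare [BBJ].

**Lemma 2.1.** *Let $\pi$ be an exterior or symmetric power of $\mathbb C^I$, with its orthonormal monomial basis. Then $\mathbb E|\pi(U_s)_{\mu\nu}|^2$ is the transition kernel of the Markov chain with jump rates $\sum_{x\ne y}w_{xy}|d\pi(E_{xy})_{\mu\nu}|^2$.*

*Proof.* Write $J_{xy}=d\pi(E_{xy})$. Since $dX\otimes dX=-\sum w_{xy}E_{xy}\otimes E_{yx}\,ds$, Itô's formula shows that $Y_s=\mathbb E[\pi(U_s)^\star Y_0\pi(U_s)]$ solves
$$\dot Y_s=\sum_{x,y}w_{xy}\Big(J_{xy}Y_sJ_{xy}^\star-\tfrac12J_{xy}J_{xy}^\star Y_s-\tfrac12Y_sJ_{xy}J_{xy}^\star\Big).$$
Each $J_{xy}$ has at most one nonzero entry in each row and each column. Hence the right side preserves diagonal matrices and acts on them as the stated generator. ∎

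For the first power we get $\mathbb E[U_s^\star QU_s]=\operatorname{diag}(h_s)$, so that
$$n(s)=\langle b,(1-e^{sL})b\rangle,\qquad \int_0^s\mathcal E(h_r)\,dr=\tfrac12n(2s). \tag{2.2}$$
In particular $n(\cdot)$ is increasing and concave.

Exterior powers give the symmetric exclusion process. Let $\sigma_s$ be the random permutation obtained by transposing each edge $e$ at rate $w_e$. By the Cauchy–Binet formula,
$$\Delta_s(\omega)=\sum_{|C|=|B|}(1+\omega)^{|C\setminus B|}\,|\det (U_s)_{C,B}|^2 .$$
Therefore $\mathbb E\Delta_s(\omega)=\mathbb E(1+\omega)^{\kappa(\sigma_s)}$. We shall use the following published result.

**Theorem 2.2** ([BBL, Lig]). *For a symmetric exclusion process on a finite set with a deterministic initial configuration, the number of particles in a given subset at a given time is distributed as a sum of independent Bernoulli variables.*

Consequently there are deterministic $p_i(s)\in[0,1]$ such that
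$$\mathbb E\Delta_s(\omega)=\mathbb E(1+\omega)^{\kappa(\sigma_s)}=\prod_i(1+\omega p_i(s)),\qquad \sum_ip_i(s)=n(s). \tag{2.3}$$
Since $2^T\le1+T$ on $[0,1]$, this gives
$$\mathbb E\,2^{\kappa(U_s)}\le\mathbb E\,2^{\kappa(\sigma_s)}\le e^{n(s)}. \tag{2.4}$$

### 2.3. Ohm's law

**Lemma 2.3.** *Assume (1.1) and fix $a>0$. Then $n(at)\sim an$, $\;t\mathcal E(h)\sim t\mathcal E(h,b)\sim n$, and*
$$\|h_{at}-b\|^2+t\,\mathcal E(h_{at}-h)+t^2\|Lh\|^2=o(n).$$

*Proof.* Let $\mathsf m$ be the spectral measure of $-tL$ in the vector $b$. Then $d\rho=(1-e^{-x})\,d\mathsf m/n$ is a probability measure, and $\int(1-e^{-x})\,d\rho=2-n(2t)/n\to0$. So $\rho$ concentrates at $0$.

Each quantity in the statement equals $\int f\,d\mathsf m$, where $f$ is, in order,
$$1-e^{-ax},\quad xe^{-2x},\quad xe^{-x},\quad(1-e^{-ax})^2,\quad x(e^{-ax}-e^{-x})^2,\quad x^2e^{-2x}.$$
In each case $f(x)/(1-e^{-x})$ is bounded and continuous. Hence $n^{-1}\int f\,d\mathsf m\to f'(0)$. ∎

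**Lemma 2.4.** *In the model (1.4), assume $\delta_0\to0$ and $|V|\ll t\mathcal C\ll\min(M_0,M_1)$. Then $n\sim t\mathcal C$, (1.1) holds, and $\delta\to0$.*

*Proof.* View $u$ as a function on $I$. Then
$$\mathcal E(u)=\mathcal C,\qquad \|u-b\|^2\le|V|,\qquad \|Lu\|^2=\mathcal C^2(M_0^{-1}+M_1^{-1}).$$
By (2.2), $n(s)^{1/2}$ differs from $\langle u,(1-e^{sL})u\rangle^{1/2}$ by at most $\|u-b\|$. Also $|\langle u,(1-e^{sL})u\rangle-s\mathcal C|\le s^2\|Lu\|^2$. So $n(s)\sim s\mathcal C$ for $s=t$ and $s=2t$.

Lemma 2.3 now gives $t\mathcal E(h-u)\le t\|h-u\|\,\|L(h-u)\|=o(n)$. We conclude from $|\nabla_eh|^4\le8|\nabla_eu|^4+32|\nabla_e(h-u)|^2$. ∎

## 3. Exponential estimates for the determinant and its inverse

### 3.1. Two self-adjoint semigroups

We treat two cases together. In each, a group $G$ acts on configurations $\phi\in\mathcal X^I$, and hence isometrically on the real space $L^2(\mathcal X^I)$. We are also given a process $g_s\in G$ and unit vectors $\Omega_0,\Omega_1\in L^2(\mathcal X)$.

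* **Case $(-)$.** Here $\mathcal X=\{0,1\}$ with counting measure, $G$ is the symmetric group and $g_s=\sigma_s$. For $0<\theta<\pi/2$, take $\Omega_0=(1,0)$ and $\Omega_1=(\cos\theta,\sin\theta)$.
* **Case $(+)$.** Here $\mathcal X=\mathbb C$ with Lebesgue measure, $G$ is the unitary group and $g_s=U_s$. For $\theta>0$, take for $\Omega_0,\Omega_1$ the square roots of the centered complex Gaussian densities of variances $1$ and $e^{2\theta}$.

Constants in this section may depend on $\theta$. Set
$$\zeta_x=|\phi_x|^2,\qquad\Omega=\bigotimes_x\Omega_{b(x)},\qquad\psi_s=\mathbb E[g_s\Omega],\qquad Z(s)=\langle\Omega,\psi_s\rangle .$$
Then
$$Z(s)=\mathbb E\,\Delta_s(-\sin^2\theta)\ \text{ in case }(-),\qquad Z(s)=\mathbb E\big[\Delta_s(\sinh^2\theta)^{-1}\big]\ \text{ in case }(+). \tag{3.1}$$
The first identity follows from $\langle\Omega,\sigma\Omega\rangle=(\cos\theta)^{2\kappa(\sigma)}$ and (2.3). For the second, let $D=1-(1-e^{-2\theta})Q$ and $D_g=gDg^\star$. Gaussian integration gives $\langle\Omega,g\Omega\rangle=\det D/\det\frac{D+D_g}2$, and each plane in (2.1) contributes $(1+T\sinh^2\theta)^{-1}$.

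For $W\subset I$, let $G_W$ be the subgroup acting only on the coordinates in $W$, and let $\Pi_W$ denote averaging over $G_W$. Define
$$\psi=\psi_{t/2}/\|\psi_{t/2}\|,\qquad d_e=\sqrt2\,\|\psi-\Pi_e\psi\| .$$

**Lemma 3.1.** *In both cases, $-\log Z(t)\ge t\sum_ew_ed_e^2$.*

*Proof.* The operators $\mathbb E[g_s]$ form a self-adjoint semigroup, with generator $\mathcal L$ say. Thus $Z(t)=\|\psi_{t/2}\|^2$ and $\log Z$ is convex. Since $Z(0)=1$,
$$-\log Z(t)\ge-tZ'(t)/Z(t)=-t\langle\psi,\mathcal L\psi\rangle .$$
In case $(-)$ we have $-\mathcal L=\sum_e2w_e(1-\Pi_e)$, which gives the claim.

In case $(+)$, $\psi$ is a Schwartz function invariant under diagonal unitaries. On such functions $-\mathcal L=\sum_ew_e\mathrm{Cas}_e$, where $\mathrm{Cas}_e$ is the Casimir operator of $SU(2)\subset G_e$, with eigenvalue $j(j+1)$ in spin $j$. Only integer spins contain vectors of weight zero. Hence $\mathrm{Cas}_e\ge2(1-\Pi_e)$ on these functions. ∎

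Next we show that $\psi$ differs from $\Omega$ at few sites. Let $\Theta_x$ be the orthogonal projection onto $\Omega_{b(x)}\otimes L^2(\mathcal X^{I\setminus\{x\}})$, and put $\xi(x)=\|\psi-\Theta_x\psi\|$.

**Lemma 3.2.** *In both cases, $\sum_x\xi(x)^2\le C\,(n-\log Z(t))$.*

*Proof.* Let $g,g'$ be independent copies of $g_{t/2}$. We claim that
$$\sum_x\|(1-\Theta_x)\psi_{t/2}\|^2\le C\,\mathbb E\big[\kappa(g)\langle g\Omega,g'\Omega\rangle\big]. \tag{3.2}$$

In case $(-)$, $\langle g\Omega,(1-\Theta_x)g'\Omega\rangle$ vanishes unless both product vectors differ from $\Omega$ at $x$. This happens for at most $2\kappa(g)$ sites, and the term then equals $\sin^2\theta\,\langle g\Omega,g'\Omega\rangle$.

In case $(+)$, the Gaussian Poincaré inequality in each coordinate bounds the left side of (3.2) by $C\int|\nabla(\psi_{t/2}/\Omega)|^2\Omega^2$. We have $\Omega\nabla(g\Omega/\Omega)=(g\Omega)\,(D-D_g)\phi$. By $2ab\le a^2+b^2$ and the symmetry between $g$ and $g'$, the integral is at most
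$$\mathbb E\int|(D-D_g)\phi|^2\,(g\Omega)(g'\Omega)\,d\phi .$$
Now $(g\Omega)(g'\Omega)$ is $\langle g\Omega,g'\Omega\rangle$ times a centered Gaussian density with covariance at most $e^{2\theta}$. Since $\|D-D_g\|_2^2\le2\kappa(g)$, (3.2) follows.

Let $\widetilde{\mathbb E}$ be the expectation with probability density $\langle g\Omega,g'\Omega\rangle/Z(t)\le1/Z(t)$. Then (3.2) reads $\sum\xi(x)^2\le C\,\widetilde{\mathbb E}\kappa(g)$. Jensen's inequality and (2.4) give $2^{\widetilde{\mathbb E}\kappa(g)}\le e^{n}/Z(t)$. ∎

### 3.2. An inequality along a path

The next lemma says that passing from $\Omega_0$ to $\Omega_1$ in small steps requires a total length $\sum d_e$ of almost $\theta$. Its sharp leading constant is what produces $\varphi$.

**Lemma 3.3.** *There are constants $C_m$ and $\alpha_m$, $m\ge4$, depending only on $m$ and $\theta$, with $\alpha_m\to0$, such that the following holds. Let $x_0\notin B,\ x_1,\dots,\ x_l\in B$ be a path of distinct vertices, with no condition on the intermediate ones, and let $l\ge m$. Then, with $e$ running over its edges,*
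$$\theta\le\frac m{m-3}\sum_ed_e+\alpha_m+C_m\Big(\sum_ed_e^2+\max_ed_e+\xi(x_0)+\xi(x_l)\Big).$$

*Proof.* Let $W$ consist of $m+1$ consecutive vertices of the path, and let $d_W$ be the largest $d_e$ among its $m$ edges. Every element of $G_W$ is a product of at most $C_m$ elements of the corresponding groups $G_e$ (adjacent transpositions, or Givens rotations and phases). For $g\in G_e$ we have $\|g\psi-\psi\|\le\sqrt2\,d_e$. Hence
$$\|g\psi-\psi\|\le C_md_W\quad(g\in G_W),\qquad\|\Pi_W\psi-\psi\|\le C_md_W. \tag{3.3}$$

Define a bounded function $f$ by
$$f(k)=\sum_{j=1}^k\frac1{2\sqrt{j(m+1-j)}}\quad(0\le k\le m)\qquad\text{in case }(-),$$
$$f(s)=\min\Big(\theta,\max\Big(0,\tfrac12\log\frac sm\Big)\Big)\quad(s\ge0)\qquad\text{in case }(+).$$
For $0\le i\le l-m+1$ put
$$\Phi_i=\int f(\zeta_{x_i}+\dots+\zeta_{x_{i+m-1}})\,\psi^2 .$$

*The endpoints.* Apply (3.3) to the transpositions $(x_0\,x_j)$, $j<m$. It shows that projecting the factor at $x_j$ onto $\Omega_0$ moves $\psi$ by at most $\xi(x_0)+C_m\max d_e$. These $m$ projections commute. So, up to an error $C_m(\xi(x_0)+\max d_e)$, the number $\Phi_0$ is the mean of $f(\zeta_1+\dots+\zeta_m)$ under $(\Omega_0^2)^{\otimes m}$. The same holds at the other end, with $x_l$ and $\Omega_1$.

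By the law of large numbers these two means tend to $0$ and $\theta$ as $m\to\infty$. In case $(-)$ we use here that $f(k)-\arcsin\sqrt{k/m}\to0$ uniformly in $k$. Thus
$$\Phi_{l-m+1}-\Phi_0\ge\theta-\alpha_m-C_m\big(\max d_e+\xi(x_0)+\xi(x_l)\big). \tag{3.4}$$

*One step.* Let $W=\{x_i,\dots,x_{i+m}\}$ and $\Sigma=\sum_{x\in W}\zeta_x$. For an edge $e=(x,y)$ of the path in $W$, put $f_e=f(\Sigma-\zeta_x)-f(\Sigma-\zeta_y)$. Telescoping gives
$$\Phi_{i+1}-\Phi_i=\sum_{e\subset W}\langle\psi,f_e\psi\rangle .$$
We claim that
$$\Pi_W(f_e^2)\le\frac1{2(m-3)^2}. \tag{3.5}$$

In case $(-)$, $f_e$ vanishes if $\Sigma\in\{0,m+1\}$. On the orbit $\Sigma=k\in\{1,\dots,m\}$, the mean of $f_e^2$ is
$$\frac{2k(m+1-k)}{m(m+1)}\cdot\frac1{4k(m+1-k)}=\frac1{2m(m+1)} .$$
In case $(+)$, we have $|f_e|\le|\zeta_x-\zeta_y|/(2(\Sigma-\zeta_x-\zeta_y))$. On an orbit, $(\zeta_z/\Sigma)_{z\in W}$ is distributed as $m+1$ independent exponential variables divided by their sum. So the mean of $f_e^2$ is at most $\frac14\cdot2\cdot\frac1{(m-2)(m-3)}$. This proves (3.5).

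Under the transposition $(x\,y)$, the function $f_e$ is odd and $\Pi_e\psi$ is even. Hence $\langle\Pi_e\psi,f_e\Pi_e\psi\rangle=0$. Using (3.3) and (3.5),
$$\langle\psi,f_e\psi\rangle=\langle\psi-\Pi_e\psi,\,f_e(\psi+\Pi_e\psi)\rangle\le\frac{d_e}{\sqrt2}\big(2\|f_e\Pi_W\psi\|+C_md_W\big)\le\frac{d_e}{m-3}+C_md_W^2 .$$
Each edge lies in at most $m$ windows $W$. Summing over $i$ and comparing with (3.4) proves the lemma. ∎

### 3.3. Summing over current lines

In the rest of this section we assume (1.1) and $\delta\to0$.

Send along each edge a flow $tw_e|\nabla_eh|$ in the direction of increasing $h$. This flow is acyclic, and its net outflow at $x$ is $tLh(x)$. Remove source-to-sink paths one at a time, as in the usual decomposition of an acyclic flow (see [LP]). We obtain a measure $\mu$ on paths $\Gamma$ along which $h$ strictly increases, such that
$$\mu(e\in\Gamma)=tw_e|\nabla_eh|,\qquad\mu(x\text{ is an end of }\Gamma)=t|Lh(x)|. \tag{3.6}$$

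Given $\varepsilon\in(0,1/4)$ and a function $\xi\ge0$ on $I$, call $\Gamma$ *good* if:

1. it starts outside $B$ and ends in $B$;
2. $|\nabla_eh|\le\varepsilon$ on each of its edges;
3. $\xi+|h-b|\le\varepsilon$ at both of its ends.

**Lemma 3.4.** *If $\varepsilon$ is fixed and $\|\xi\|^2=O(n)$, the good paths have mass at least $n-o(n)$. Moreover $n\to\infty$.*

*Proof.* We use Lemma 2.3 and (3.6). The $\mu$-integral of the increment of $b$ along $\Gamma$ is $t\mathcal E(h,b)\sim n$. So the paths satisfying 1 have mass at least $n-o(n)$. Those violating 2 have mass at most $\varepsilon^{-3}t\sum_ew_e|\nabla_eh|^4=o(n)$. Those violating 3 have mass at most $\varepsilon^{-1}t\|Lh\|(\|\xi\|+\|h-b\|)=o(n)$.

Take $\xi=0$. A good path eventually exists, and it contains a vertex with $h\in[1/4,3/4]$. Hence $1/16\le\|h-b\|^2=o(n)$. ∎

**Proposition 3.5.** *In both cases, $\limsup n^{-1}\log Z(t)\le-\theta^2$.*

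*Proof.* It suffices to consider the terms of the sequence for which $Z(t)\ge e^{-\theta^2n}$. For these, Lemma 3.2 gives $\|\xi\|^2=O(n)$.

Put $\mathcal A(\Gamma)=\sum_{e\in\Gamma}d_e^2/|\nabla_eh|$. By Lemma 3.1 and (3.6),
$$-\log Z(t)\ge\int\mathcal A\,d\mu .$$
A good path has at least $(1-2\varepsilon)/\varepsilon$ edges and satisfies $\sum d_e^2\le\varepsilon\mathcal A$. Since $\sum_{e\in\Gamma}|\nabla_eh|\le1$, the Cauchy–Schwarz inequality also gives $\sum d_e\le\sqrt{\mathcal A}$. So for fixed $m$ and small $\varepsilon$, Lemma 3.3 shows that a good path has either $\mathcal A\ge\theta^2$ or
$$\theta\le\frac m{m-3}\sqrt{\mathcal A}+\alpha_m+C_m\sqrt\varepsilon .$$
Apply Lemma 3.4, then let $\varepsilon\to0$, and finally let $m\to\infty$. ∎

We shall use twice the following fact.

**(D)** As $\omega$ ranges over any open interval in $(-1,\infty)$, the functions $T\mapsto T^{-1}\log(1+\omega T)$ span a dense subspace of $C[0,1]$.

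Indeed, a signed measure annihilating them does so for all $\omega>-1$ by analyticity. Expanding at $\omega=0$ shows that all its moments vanish.

**Proposition 3.6.** *For every $\omega>-1$, $\;n^{-1}\log\mathbb E\Delta_t(\omega)\to\varphi(\omega)$.*

*Proof.* First let $\omega=-\sin^2\theta$ and work in case $(-)$. The upper bound is Proposition 3.5.

For the lower bound, choose $\varepsilon$ so small that $\theta'=\theta/(1-2\varepsilon)<\pi/2$. Let $\Omega'=\bigotimes_x\big(\cos(\theta'h(x)),\sin(\theta'h(x))\big)$. Jensen's inequality for the spectral measure of $\mathcal L$ gives
$$\mathbb E\langle\Omega',\sigma_t\Omega'\rangle\ge\exp\Big(-t\sum_ew_e\sin^2(\theta'|\nabla_eh|)\Big)\ge e^{-\theta'^2n-o(n)} .$$
The set $\mathcal V=\{|h-b|>\varepsilon\}$ has $o(n)$ elements. For any permutation $\sigma$, at least $2\kappa(\sigma)-2|\mathcal V|$ vertices satisfy $|h(x)-h(\sigma x)|\ge1-2\varepsilon$. Thus
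$$\langle\Omega',\sigma\Omega'\rangle=\prod_x\cos\big(\theta'(h(x)-h(\sigma x))\big)\le(\cos\theta)^{2\kappa(\sigma)-2|\mathcal V|}.$$
It follows that $Z(t)\ge e^{-\theta'^2n-o(n)}$. Letting $\varepsilon\to0$ settles the range $-1<\omega<0$.

By (2.3) and (D), the probability measures which put mass $p_i(t)/n$ at $p_i(t)$ converge weakly to $dT/(2\sqrt{1-T})$. Using (2.3) again gives the result for all $\omega>-1$. ∎

## 4. A lower bound involving the second moment

In this section we assume only (1.1). Put $v(s)=\mathbb E\sum_kT_k(s)(1-T_k(s))$.

**Proposition 4.1.** $\;v(t)\ge\big(\tfrac13+\tfrac23\delta\big)n-o(n)$.

*Proof.* *Step 1: an exact inequality.* Let $L^-$ and $L^+$ be the generators given by Lemma 2.1 for the exterior and the symmetric square. The first acts on unordered pairs $\{x,y\}$ with $x\ne y$. The second has the same rates between such pairs, and it has extra states $\{x,x\}$, joined to $\{x,y\}$ at rate $2w_{xy}$. Both are symmetric for the counting measure.

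Set $\chi_s(x,y)=h_s(x)h_s(y)$ and $\gamma_s(x,y)=w_{xy}(h_s(x)-h_s(y))^2$. A direct computation gives $(\partial_s-L^\pm)\chi_s=\mp\gamma_s$. Hence
$$e^{sL^\pm}\chi_0=\chi_s\pm\int_0^se^{(s-r)L^\pm}\gamma_r\,dr. \tag{4.1}$$

Let $J=QU_s^\star QU_sQ$, so that $v(s)=\mathbb E\operatorname{Tr}(J-J^2)$. Since $\operatorname{Tr}J^2=\operatorname{Tr}\mathrm{Sym}^2J-\operatorname{Tr}\wedge^2J$, Lemma 2.1 gives
$$\mathbb E\operatorname{Tr}J^2=\langle\chi_0,e^{sL^+}\chi_0\rangle-\langle\chi_0,e^{sL^-}\chi_0\rangle ,$$
each scalar product being taken on its own state space. Insert (4.1), move the semigroup to the other side, and insert (4.1) again. We get $v=v^0-\mathcal R$, where
$$v^0(s)=\sum_{x\in B}h_s(x)(1-h_s(x))-2\int_0^s\langle\chi_{s-r},\gamma_r\rangle\,dr,$$
$$\mathcal R(s)=\iint_{r,r'\ge0,\ r+r'\le s}\Big(\langle\gamma_{r'},e^{(s-r-r')L^+}\gamma_r\rangle-\langle\gamma_{r'},e^{(s-r-r')L^-}\gamma_r\rangle\Big)dr\,dr' .$$

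For $z>0$ put $\hat\gamma=\int_0^\infty e^{-zr}\gamma_r\,dr$. The Laplace transform of $\mathcal R$ at $z$ is
$$\langle\hat\gamma,(z-L^+)^{-1}\hat\gamma\rangle-\langle\hat\gamma,(z-L^-)^{-1}\hat\gamma\rangle .$$
Each term equals $\sup_f\{2\langle\hat\gamma,f\rangle-z\|f\|^2+\langle f,L^\pm f\rangle\}$. Since $\hat\gamma$ vanishes on the extra states, deleting them can only increase the expression in braces. So the transform is nonpositive. Taking $z=1/t$,
$$\int_0^\infty e^{-a}v(at)\,da\ \ge\ \int_0^\infty e^{-a}v^0(at)\,da. \tag{4.2}$$

*Step 2: evaluation of $v^0$.* Fix $0<a'<a$ and let $s=at$, $r=a't$. By Lemma 2.3,
$$\sum_{x\in B}h_s(1-h_s)=n(s)-\sum_{x\in B}(1-h_s)^2=an+o(n),$$
$$\sum_e|\gamma_r-\gamma_t|\le\mathcal E(h_r-h)^{1/2}\,\mathcal E(h_r+h)^{1/2}=o(n/t).$$
With $f=|h_{s-r}-h|$ we have $|\chi_{s-r}-\chi_t|(x,y)\le f(x)+f(y)$. Therefore
$$|\langle\chi_{s-r}-\chi_t,\gamma_t\rangle|\le\langle f,L(h^2)-2hLh\rangle\le2\mathcal E(f)^{1/2}\mathcal E(h)^{1/2}+2\|f\|\,\|Lh\|=o(n/t).$$
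Thus $t\langle\chi_{s-r},\gamma_r\rangle=t\langle\chi_t,\gamma_t\rangle+o(n)$.

This estimate may be integrated in $r$. Indeed, by (2.2) the range $r\le\varepsilon t$ contributes at most $\varepsilon n+o(n)$, and beyond it the integrand is at most $\mathcal E(h_{\varepsilon t})=O(n/t)$.

Finally, the identity $3\alpha\beta(\alpha-\beta)^2=(\alpha-\beta)(\alpha^3-\beta^3)-(\alpha-\beta)^4$ gives
$$3\langle\chi_t,\gamma_t\rangle=\mathcal E(h,h^3)-\delta\,\mathcal E(h).$$
Here $|\mathcal E(h,h^3-h)|\le2\|Lh\|\,\|h-b\|=o(n/t)$. Altogether,
$$v^0(at)=a\big(\tfrac13+\tfrac23\delta\big)n+o(n). \tag{4.3}$$

*Step 3: $v$ is almost linear.* Let $s,s'$ be fixed positive multiples of $t$. Write $U_{s+s'}=U_sU'$, and put $Y=U_s^\star QU_s-Q$ and $Y'=U'QU'^\star-Q$. These are independent self-adjoint contractions. By (2.1), the values of $2\sum T_k^2$ at times $s$, $s'$ and $s+s'$ have the laws of $\operatorname{Tr}Y^4$, $\operatorname{Tr}Y'^4$ and $\operatorname{Tr}(Y-Y')^4$.

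We have $\mathbb EY^2=\operatorname{diag}|h_s-b|$, and similarly for $Y'$. So
$$\mathbb E\|YY'\|_2^2\le\|h_s-b\|\,\|h_{s'}-b\|=o(n).$$
Each mixed term of $\operatorname{Tr}(Y-Y')^4$ is bounded by $\|YY'\|_2(\|Y\|_2+\|Y'\|_2)$, whose expectation is $o(n)$. Together with Lemma 2.3, this yields
$$v(s+s')=v(s)+v(s')+o(n).$$
Hence $v(at)=av(t)+o(n)$ for rational $a$. As $v\ge0$, the same relation makes $v$ increasing up to $o(n)$, so the estimate extends to all $a>0$.

By (2.2) and concavity, both $v(at)$ and $|v^0(at)|$ are at most $(2+3a)n$. Dominated convergence in (4.2), together with (4.3), proves the proposition. ∎

## 5. Proofs of the main results

*Proof of Theorem 1.1.* Write $T_k=\sin^2\vartheta_k$. By (2.1),
$$N(1-F_j(t))=4\,\mathbb E\sum_k\sin^2(j\vartheta_k).$$
So the left side of (1.2) is $4v(t)/n$. Proposition 4.1 gives (1.2), and hence (b) implies (a).

Assume (a), and let $\omega=\sinh^2\theta>0$. By (3.1) and Propositions 3.5 and 3.6,
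$$\mathbb E\,\Delta_t(\omega)\le e^{\theta^2n+o(n)},\qquad\mathbb E\big[\Delta_t(\omega)^{-1}\big]\le e^{-\theta^2n+o(n)} .$$
Apply Markov's inequality to both. For each $\varepsilon>0$,
$$\mathbb P\big(|\log\Delta_t(\omega)-n\varphi(\omega)|>\varepsilon n\big)\le2e^{-\varepsilon n+o(n)},$$
which tends to $0$ because $n\to\infty$. This is (c) for $f(T)=T^{-1}\log(1+\omega T)$. Since $n^{-1}\sum T_k$ has mean $1$, (D) extends it to every continuous $f$.

Assume (c). The nonnegative variables $n^{-1}\sum T_k$ have mean $1$ and tend to $1$ in probability, hence in $L^1$. They are therefore uniformly integrable, and (c) holds in $L^1$ for every $f$. Taking for $f$ the polynomial in $T=\sin^2\vartheta$ equal to $\sin^2(j\vartheta)/\sin^2\vartheta$, we obtain
$$\frac{1-F_j(t)}{1-F_1(t)}\longrightarrow\int_0^{\pi/2}\frac{\sin^2(j\vartheta)}{\sin\vartheta}\,d\vartheta=\sum_{i=1}^j\int_0^{\pi/2}\sin((2i-1)\vartheta)\,d\vartheta=\sum_{i=1}^j\frac1{2i-1}.$$
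This is (1.3), and $j=2$ gives (b). ∎

We now place ourselves under the assumptions of Theorem 1.2. Since $\delta_0\to0$, eventually $|V|\ge1$. Let $Q_0$ and $Q_1=Q$ be the projections onto the two reservoirs. The law of $U_s$ is invariant under conjugation by
$$\mathcal K=\mathbb U(M_0)\times\{1_V\}\times\mathbb U(M_1).$$
For a matrix $G$ put
$$\lambda_a=\operatorname{Tr}(Q_aG)/M_a,\qquad\overline G=\lambda_0(1-Q)+\lambda_1Q .$$

**Lemma 5.1.** *Let $Q'$ be uniformly distributed on the $\mathcal K$-orbit of a projection of rank $M_1$. Put $Y=Q'-Q$ and $\kappa=\|Y\|_2^2/2$. For deterministic contractions $G_1,\dots,G_j$,*
$$\mathbb E\big|\operatorname{Tr}(G_1Y\cdots G_jY)-\operatorname{Tr}(\overline G_1Y\cdots\overline G_jY)\big|\le C_{j,q}\,(\kappa^2/N+|V|).$$

*Proof.* Haar measure on $\mathbb U(M)$ satisfies a Poincaré inequality with constant $O(1/M)$ for the Hilbert–Schmidt metric [MM], and this inequality tensorizes. As a function on $\mathcal K$, the first trace is $2j\|Y\|_2$-Lipschitz, so its variance is $O(1)$. The second trace is constant on the orbit. It remains to compare expectations.

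Any word in deterministic contractions and $Y$ which contains $Y$ has a trace with second moment $O(\kappa^2+1)$. If $Y$ occurs at least twice, the trace is bounded by $2\kappa$. If it occurs once, we use the variance bound and the fact that $\mathbb EY$ has trace norm $2\kappa$. This fact holds because $-QYQ$ and $(1-Q)Y(1-Q)$ are positive with trace $\kappa$, and averaging kills the blocks between them.

Let $W=YG_2Y\cdots G_jY$ and $x,y\in I_a$. By invariance, the derivative of $\operatorname{Tr}(G_1E_{yx}W)$ in the direction $[E_{xy},Y]$ has mean zero. Sum over $x,y$, using
$$\sum_{x,y\in I_a}E_{yx}W'E_{xy}=\operatorname{Tr}(Q_aW')\,Q_a ,$$
a block form of the contraction identity used in [DH]. We obtain $2j$ terms $\pm\operatorname{Tr}(Q_aW')\operatorname{Tr}(G_1Q_aW'')$ with $W=W'W''$. Except when $W'=1$ or $W''=1$, both factors contain $Y$. Therefore
$$M_a\,\mathbb E\operatorname{Tr}(G_1Q_aW)=\operatorname{Tr}(Q_aG_1)\,\mathbb E\operatorname{Tr}(Q_aW)+O(\kappa^2+1).$$
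Divide by $M_a$ and sum over $a$. Since $1-Q_0-Q_1$ has rank $|V|$,
$$\mathbb E\operatorname{Tr}(G_1W)=\mathbb E\operatorname{Tr}(\overline G_1W)+O(\kappa^2/N+|V|).$$
By cyclicity we may then replace $G_2,\dots,G_j$ in turn. ∎

*Proof of Theorem 1.2.* Let $\tau>0$. All series are taken modulo a fixed power of $\omega$. Choose integers $K\to\infty$ with $K|V|=o(N)$, and put $s=t/K$. Then $|V|\ll s\mathcal C\ll N$. By Lemma 2.4 and Theorem 1.1, for every $j\ge1$,
$$\frac1{s\mathcal C}\sum_kT_k(s)^j\longrightarrow\int_0^1\frac{T^{j-1}dT}{2\sqrt{1-T}}\quad\text{in }L^1. \tag{5.1}$$
In particular $\kappa(U_s)K/N$ is uniformly integrable. Since $\kappa(U_s)/N\le1$ tends to $0$ in probability, we get
$$\mathbb E\,\kappa(U_s)^2/N=o(N/K). \tag{5.2}$$

Put
$$P_i=U_{is}^\star PU_{is},\qquad \ell_i=\operatorname{tr}\log(1+\omega P_iQ),\qquad y_i=\omega\partial_\omega\ell_i .$$
Let $U'=U_{is}^\star U_{(i+1)s}$ and $Y=U'QU'^\star-Q$. Then
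$$N(\ell_{i+1}-\ell_i)=\operatorname{Tr}\log(1+GY),\qquad G=(1+\omega P_iQ)^{-1}\omega P_i .$$
The coefficients of $G$ are contractions. Conditionally on $P_i$ and on the $\mathcal K$-orbit of $Y$, Lemma 5.1 applies. By (5.2) we may therefore replace $G$ by $\overline G$, with an error $o(N/K)$ in $L^1$, uniformly in $i$.

On a plane of (2.1) we have $\det(1+\overline GY)=1+\omega'T$, where
$$\omega'=(1-\lambda_1)(1+\lambda_0)-1 .$$
This series has bounded coefficients and no constant term. So (5.1) gives
$$\ell_{i+1}-\ell_i=\frac\tau K\,q(1-q)\,\varphi(\omega')+o(1/K)\quad\text{in }L^1, \tag{5.3}$$
uniformly in $i$. Expanding $G$ shows that $\operatorname{tr}(QG)=y_i$ and $\operatorname{tr}G=\omega(\operatorname{tr}P-y_i)$. Hence
$$\lambda_1=\frac{y_i}q+o(1),\qquad\lambda_0=\frac{p\omega-(1+\omega)y_i}{1-q}+o(1).$$

Thus (5.3) is the Euler scheme for (1.5), with total error $o(1)$ in $L^1$. In (1.5), the derivative of the $j$-th coefficient is $-j$ times that coefficient plus a polynomial in the preceding ones. So the solution exists and is unique for all $\tau$. The coefficients of $\ell_i$ are bounded by $1$, and the discrete Gronwall lemma yields $\ell_K\to\ell(\tau,\cdot)$ in probability.

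Now let $p=q=1/2$. Up to a subspace of dimension $o(N)$, the space splits into invariant planes on which $P$ and $U_tQU_t^\star$ both have rank one. If their product has trace $T$ on such a plane, then $A_t$ has eigenvalues $\exp(\pm2i\arcsin\sqrt T)$ there. With $\omega=4z/(1-z)^2$, it follows that coefficientwise in probability
$$\operatorname{tr}\frac{1+zA_t}{1-zA_t}\longrightarrow H(\tau,z):=\frac{1+z}{1-z}\,(1-2y)=\frac{1+z}{1-z}-2z\,\partial_z\ell .$$
So the spectral measure converges. The argument of $\varphi$ in (1.5) equals $H^2-1$. Thus $\partial_\tau\ell=\frac14\operatorname{arccosh}^2H$, and
$$\partial_\tau H+\frac{\operatorname{arccosh}H}{\sqrt{H^2-1}}\;z\,\partial_zH=0 .$$

Put $\eta_\tau=(H-1)/(H+1)$. For measures with nonzero mean, the $\Sigma$-transform is $\eta^{-1}(x)/x$, and it is multiplicative under $\boxtimes$ [BV]. When $H=(1+x)/(1-x)$, the coefficient in the last equation equals $(1-x)\operatorname{artanh}(\sqrt x)/\sqrt x$. So if $\mu_0$ has nonzero mean, the equation integrates to
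$$\eta_\tau^{-1}(x)=\eta_0^{-1}(x)\exp\Big(\tau(1-x)\frac{\operatorname{artanh}\sqrt x}{\sqrt x}\Big).$$
The choice $R=S$ shows that (1.6) defines a probability measure $\nu_\tau$, and these measures form a semigroup. For general $R$ the limit is then $\mu_0\boxtimes\nu_\tau$. Finally, the moments on both sides are polynomials in the moments of $\mu_0$, and the computation above is valid for formal series. So the identity persists when $\mu_0$ has mean zero. ∎

**Remark 5.2.** Ohm's law is a real restriction in Theorem 1.1. It fails for a domain wall in a homogeneous chain at times $1\ll t\ll N^2$, where $n(t)$ grows like $\sqrt t$; see [McC] for that regime.
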